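# Below ρ + 2: Median and Means Clustering with Stochastic Pairwise Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic pairwise constraints (SPCs) bound the expected number of pairs that a randomized clustering may separate within given sets of pairs. Brubach, Chakrabarti, Dickerson, Srinivasan and Tsepenekas turn a ρ-approximation for a median or means objective into a (ρ+2)-approximation under SPCs, violating each constraint by a factor of at most 2. Unless P = NP, no choice of ρ brings this ratio below $3+2/e\approx3.736$ for $k$-median or $2+\sqrt{1+8/e}\approx3.986$ for $k$-means. We obtain $3.6+\varepsilon$ and $\sqrt{15}+\varepsilon\approx3.873$ with the same violation. Both ratios also hold under a knapsack constraint, where the best previous ratio for the median objective was $8.387+\varepsilon$. As a by-product we get a $(2+\varepsilon)$-approximation for ordinary knapsack median. Finally, we show that every ratio below 3 is NP-hard, even when any constant violation is allowed.

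## 1 Introduction

A clustering algorithm makes two decisions: which locations to open, and how to assign points to them. When the assignment is constrained, the standard approach makes these decisions separately. It opens locations with an algorithm that ignores the constraints, and then finds an assignment by linear programming. Brubach et al. (2021) use this approach for SPCs, and lose an additive 2 in the median and means ratios.

We make the decisions together. We first compute a fractional clustering that satisfies the constraints but uses too many locations, and then merge its clusters until the budget is met. The analysis follows whole clusters as well as single points. This reveals a saving that the pointwise triangle inequality misses.

### 1.1 Formal Problem Definitions

The input has a nonempty set of points $\mathcal C$ and a set of locations $\mathcal F$ in a metric $d$, weights $w_i\ge0$, and a budget $W\ge\min_i w_i$. It also has sets of pairs $P_q\subseteq\binom{\mathcal C}{2}$ with values $\psi_q\in[0,1]$. All numbers are rational.

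A *solution* is a set $S\subseteq\mathcal F$ with $w(S)\le W$, together with a distribution $\mathcal D$ over assignments $\phi:\mathcal C\to S$. It is *$\beta$-feasible* if
$$\sum_{\{j,j'\}\in P_q}\Pr_{\phi\sim\mathcal D}[\phi(j)\ne\phi(j')]\le\beta\,\psi_q|P_q|\qquad\text{for all }q.$$
Its *value* is $(\sum_j\mathbb E\,d(j,\phi(j))^p)^{1/p}$, where $p=1$ for **knapsack-median-SPC** and $p=2$ for **knapsack-means-SPC**. Unit weights and $W=k$ give **$k$-median-SPC** and **$k$-means-SPC**. Let $\tau^*$ be the least value of a 1-feasible solution.

A *fractional assignment* is a vector $x\ge0$ with $\sum_ix_{ij}=1$ for every point $j$. Write
$$C_j=\sum_ix_{ij}d(i,j)^p,\qquad \mathrm{cost}(x)=\sum_jC_j,\qquad z_{jj'}=\tfrac12\sum_i|x_{ij}-x_{ij'}|.$$
Let $\mathcal X$ be the polytope of fractional assignments with $\sum_{\{j,j'\}\in P_q}z_{jj'}\le\psi_q|P_q|$ for all $q$. The *cluster* of a location $h$ is the vector $(x_{hj})_j$. To *move* it to $s$ is to add it to the cluster of $s$ and take it away from $h$.

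We use two facts from Brubach et al. (2021):

- The marginals of a 1-feasible solution lie in $\mathcal X$, because $z_{jj'}\le\Pr[\phi(j)\neq\phi(j')]$.
- Moving clusters preserves membership in $\mathcal X$, because it cannot increase any $z_{jj'}$.

### 1.2 Motivation

SPCs model individual fairness, noisy must-link labels and the preservation of communities. The guarantee $\rho+2$ has benefited from progress on unconstrained clustering, but that route has a limit.

**Cardinality constraint:** The $(1+2/e+\varepsilon)$-approximation for $k$-median announced by OpenAI (2026) gives $3+2/e+\varepsilon$. The $k$-means algorithm of Byrka et al. (2026a) gives $2+\sqrt5+\varepsilon$. Unless P = NP, we have $\rho^p\ge1+(3^p-1)/e$ (Feige 1998; Jain, Mahdian and Saberi 2002). So no other unconstrained algorithm can bring $\rho+2$ below $3+2/e$ for $k$-median or $2+\sqrt{1+8/e}$ for $k$-means.

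**Knapsack constraint:** The same limits apply, and the known ratios are much larger. To our knowledge the best ratio for knapsack median is $6.387+\varepsilon$ (Gupta, Moseley and Zhou 2021), which gives $8.387+\varepsilon$ under SPCs.

### 1.3 Our Contribution

Sections 2 and 3 prove our main result.

**Theorem 1.** *For every fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm that returns a 2-feasible solution $(S,\mathcal D)$ whose value, with high probability, is at most*

1. *$(3.6+\varepsilon)\tau^*$ for $k$-median-SPC and knapsack-median-SPC;*
2. *$(\sqrt{15}+\varepsilon)\tau^*$ for $k$-means-SPC and knapsack-means-SPC.*

*The budget is never exceeded, and $\mathcal D$ can be sampled in expected polynomial time.*

The method also improves the problems without SPCs.

**Corollary 2.** *Knapsack median has a randomized $(2+\varepsilon)$-approximation. Knapsack means has a randomized $(5+\varepsilon)$-approximation for the sum of squared distances.*

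In Appendix A we show that the constrained problems are strictly harder than these.

**Theorem 3.** *Fix $\beta\ge1$ and $\varepsilon>0$. Given an instance of $k$-median-SPC or $k$-means-SPC and a number $\tau$, it is NP-hard to distinguish the case $\tau^*\le\tau$ from the case where every $\beta$-feasible solution has value at least $(3-\varepsilon)\tau$.*

A gap remains between Theorems 1 and 3. We do not improve the guarantees of Brubach et al. for radius objectives or matroid constraints.

### 1.4 Further Related Work

The two-step approach comes from work on group fairness (Bercea et al. 2019; Bera et al. 2019). Cheng et al. (2026) improve on it for Euclidean fair $k$-means. Our results hold in general metrics.

Our rounding process is a weighted variant of the iterative rounding of Byrka et al. (2026a). Splitting large updates, biasing the rates, and controlling the budget with an exponential supermartingale are due to Byrka et al. (2026b). They also show that spread in a point's distances helps the analysis. Their work and that of OpenAI (2026) first round the opening values to a grid. We avoid this step because it changes the assignment. Hajiaghayi, Mahdian and Mirrokni (2026) use iterative rounding with arbitrary opening costs, but without a hard budget.

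In Section 3, the deletion of dense balls follows Li and Svensson (2016), and the density radii resemble those of Mettu and Plaxton (2003). Krishnaswamy, Li and Sandeep (2018) use related preprocessing for knapsack median. The main new ingredients here are the analysis of whole clusters in Lemmas 9–12 and the treatment of heavy locations in Section 3.

### 1.5 An LP-Rounding Subroutine

Like Brubach et al., we obtain $\mathcal D$ from the following result.

**Theorem 4** (Kleinberg and Tardos 2002). *Given a fractional assignment $x$, one can sample $\phi$ in expected polynomial time so that $\Pr[\phi(j)=i]=x_{ij}$ and $\Pr[\phi(j)\ne\phi(j')]\le2z_{jj'}$ for all $i,j,j'$.*

It therefore suffices to find a cheap $x\in\mathcal X$ supported on locations of total weight at most $W$.

## 2 A Rounding Framework for Merging Fractional Clusters

Fix $p\in\{1,2\}$ and a rational $0<\varepsilon\le1/10$. Put $\eta=\varepsilon^3$, $\Lambda_1=3.6$ and $\Lambda_2=15$. The notation $O(\cdot)$ hides absolute constants.

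**Theorem 5.** *There is a constant $c_0=c_0(\varepsilon)$ with the following property. Let $x$ be a fractional assignment, let $y\in[0,1]^{\mathcal F}$ satisfy $x_{ij}\le y_i$, and let $\bar w\geq 0$ satisfy $w_i\le\bar w$ whenever $0<y_i<1$. In polynomial time one can sample a set $S$ such that*

1. $\Pr[w(S)>\sum_iw_iy_i+c_0\bar w]\le\varepsilon/4$;
2. $\mathbb E\sum_h\min_{s\in S}\sum_jx_{hj}d(j,s)^p\le(\Lambda_p+O(\varepsilon))\,\mathrm{cost}(x)$;
3. $\mathbb E\,d(j,S)^p\le\big(\frac{3^p+1}2+O(\varepsilon)\big)C_j$ *for every point $j$.*

If $\bar w=0$, we open the support of $y$. Otherwise we scale the weights so that $\bar w=1$.

### 2.1 The Rounding Process

The state consists of a set $A$ of *undecided* locations and a multiset $S$ of open ones. An undecided $i$ has *mass* $y_i$. Each element of $S$ has mass 1 and is treated as a separate copy. The total mass is always at least 1. For $i\in A$, let $R(i)$ be the least $r$ such that the closed ball $B(i,r)$ has mass at least 1. The function $R$ is 1-Lipschitz.

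**Cells.** Call $\ell\in A$ *dense* if $R(\ell)>0$ and $y(A\cap B(\ell,\varepsilon R(\ell)/8))>1/2$. Choose a maximal family of dense locations $\ell$ whose sets $A\cap B(\ell,\varepsilon R(\ell))$ are disjoint. Each such set is a *cell* with *leader* $\ell$. Every remaining undecided location is a singleton cell and its own leader. Each cell has mass at most 1.

**Units.** The *unit* of a cell is the one unit of mass nearest to its leader, taking the leader first. For $i$ in the cell, let $u_{hi}$ be the amount that the unit takes from $h$. Thus $\sum_hu_{hi}=1$ and $u_{ii}=y_i$.

**Events.** Take a *source* $h$, undecided or open, and a number $\theta$ strictly between 0 and its mass. The corresponding event removes from $A$ every cell whose unit takes more than $\theta$ from $h$. If $h$ was undecided, the event also adds a copy of $h$ to $S$. Values of $\theta$ with the same effect form one event, whose *rate* is their Lebesgue measure. Events that remove nothing are dropped, which happens only for open sources.

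Let $Y=w(S)+\sum_{i\in A}w_iy_i$, counting multiplicities in $S$, and let $L=1+2/\eta$. We modify the events in two ways.

- *Splitting.* If the removed locations have $\sum w_iy_i>3L$, partition the removed cells into batches, each with sum in $[L,3L]$. This is possible because each cell contributes at most 1. Each batch becomes an event with the original source and rate.
- *Biasing.* Then multiply by $1+\eta$ the rate of each event that decreases $Y$.

> **Algorithm 1: Rounding $y$**
>
> 1. Set $S\gets\{i:y_i=1\}$ and $A\gets\{i:0<y_i<1\}$.
> 2. While $A\ne\emptyset$, compute the events and execute one, chosen with probability proportional to its rate.
> 3. Return $S$ without repetitions.

There are at most $|\mathcal F|$ iterations. For the analysis we run the events in continuous time at their rates, which gives the same output distribution. The *drift* of a function of the state is the sum, over events, of rate times change. The expected total change of the function equals the expected time integral of its drift.

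**Lemma 6.** *The following hold in every state.*

- **(a)** *Each $h\in A$ is opened at rate at least $y_h$.*
- **(b)** *Events with source $h$ remove $i\in A$ at a rate in $[u_{hi},(1+\eta)u_{hi}]$. In particular, $i$ stays undecided for expected time at most 1.*
- **(c)** *If $i,l\in A$, $u_{li}<y_l$ and $u_{hi}>0$, then $d(i,h)\le(1+3\varepsilon)d(i,l)$.*
- **(d)** *Let $Q\subseteq A$ have mass greater than $1/2$ and diameter at most $D$. If $u_{hi}>0$ and $d(i,h)>16D/\varepsilon$ for some $i\in Q$ and some $h$, then $Q$ lies in one cell.*

*Proof.* Parts (a) and (b) follow from the construction. For (c), let $\ell$ be the leader of $i$. Then $d(\ell,h)\le R(\ell)\le d(\ell,l)$ and $d(i,\ell)\le\varepsilon R(\ell)$. Hence $d(i,h)\le\frac{1+\varepsilon}{1-\varepsilon}d(i,l)$.

For (d), the same estimates and the Lipschitz property give $d(i,h)\le2R(i)$. So $D<\varepsilon R(i)/8$, and $i$ is dense. By maximality, some chosen dense leader $\ell$ satisfies $d(i,\ell)\le\varepsilon(R(i)+R(\ell))$. It follows that $R(i)\le2R(\ell)$ and $Q\subseteq B(\ell,4\varepsilon R(\ell))$. This ball has mass less than 1, so $Q$ must meet $A\cap B(\ell,\varepsilon R(\ell)/8)$. Since $D<\varepsilon R(\ell)/4$, all of $Q$ lies in the cell of $\ell$. ∎

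**Lemma 7.** *Part 1 of Theorem 5 holds.*

*Proof.* Before the modifications, $Y$ has drift $\sum_{h\in A}y_hw_h-\sum_{i\in A}w_iy_i=0$. Let $P^+$ and $P^-$ be the total upward and downward drift after splitting. Each batch lowers $Y$ by at least $L-1$ and introduces at most one extra opening. Thus $P^+\le(1+\eta/2)P^-$.

Every change in $Y$ has size at most $3L$. Put $\lambda=\eta/(24L)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the drift of $e^{\lambda Y}$ after biasing is at most
$$\lambda e^{\lambda Y}\big[(1+\eta/8)P^+-(1+\eta)(1-\eta/8)P^-\big]\le0.$$
Markov's inequality gives the claim with $c_0=\ln(4/\varepsilon)/\lambda$. ∎

### 2.2 Analysis of a Single Point

Fix a point $j$, and write $x_i=x_{ij}$, $d_i=d(i,j)$ and $C=C_j$. A *member* is a location with $x_i>0$. We write $x\{\cdots\}$ for the sum of $x_l$ over members $l$ satisfying a condition, and put $N(v)=x\{d_l\le v\}$.

The first lemma controls the error caused by biasing. It is the reason for using cells.

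**Lemma 8.** *For an initially undecided member $i$, let $b_i$ be the value of $d(j,S)$ just after $i$ is removed. Then $\sum_ix_i\,\mathbb E\,b_i^p=O(\varepsilon^{-2})\,C$.*

*Proof.* Let $r=(4C)^{1/p}$. The *core* consists of the members with $d_i\le r$, and has $x$-mass at least $3/4$. Fix $v>40r/\varepsilon$. Call a member *inner* if $d_i\le v/4$. Call an event *far* if its source is at distance greater than $v$ from $j$. To bound $\Pr[b_i>v]$, we may assume that $d(j,S)>v$ initially.

Let $\delta$ be one minus the $x$-mass of the undecided inner members. It starts at $\delta_0=1-N(v/4)$. We claim that far events remove an undecided inner member $i$ at rate at most $2\delta$. If some undecided inner $l$ has $u_{li}<y_l$, then the rate is zero by Lemma 6(c). Otherwise the unit of $i$ takes at least $1-\delta$ from inner members, and Lemma 6(b) applies.

Stop at the first event that is not far or that removes a core member. Until then, events that are not far have total rate at least $3/4$. Also, events that do not stop the process raise $\delta$ at rate at most $2\delta\cdot\frac14$. So $\delta\cdot\mathbf 1[\text{not stopped}]$ has drift at most $-\delta/4$. The expected integral of $\delta$ up to stopping is therefore at most $4\delta_0$.

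Hence a given inner member is removed by a far event, at or before stopping, with probability at most $8\delta_0$. By Lemma 6(d), whenever a far event can remove a core member before stopping, the whole core lies in one cell. So the stopping event is far with probability at most $8\delta_0$.

If $i$ is inner and $b_i>v$, one of these two things has happened. Adding the members that are not inner gives $\sum_ix_i\Pr[b_i>v]\le17\delta_0$. Integration against $d(v^p)$ gives the bound $(40r/\varepsilon)^p+17\cdot4^pC$. ∎

Next we define the coefficients of a potential. For members $i,l$, put $B_{il}=2d_i+d_l$. Put $K_{il}=\infty$ if $p=1$, and $K_{il}=\frac52d_i+2d_l$ if $p=2$. For $v\ge d_i$, split $N=N(v)$ into three parts:
$$\alpha_i=x\{d_l\le v<B_{il}\},\qquad\alpha_i'=x\{B_{il}\le v<K_{il}\},\qquad\alpha_i''=x\{K_{il}\le v\}.$$
Define
$$\omega_i(v)=\frac{\alpha_i}{1+N}\Big(1+\frac{\alpha_i''}{1+\alpha_i}\Big),\qquad \Psi_0(v)=1-N+\sum_{i:\,d_i\le v}x_i\omega_i,\qquad U(v)=(1+N)\Psi_0.$$

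**Lemma 9.**

- **(a)** *We have $0\le\omega_i\le1$, $0\le U\le1$ and $\int_0^\infty U\,d(v^p)\le3^pC$.*
- **(b)** *Fix a member $i$ and a number $v_0\ge0$. Let $e(v)=x\{v_0\le d_l\le v\}$ for $v<v_0+2d_i$, and $e(v)=0$ otherwise. For every $b\in[d_i,\infty]$,*
$$\int_{d_i}^b\big(e(1-\omega_i)-\omega_i\big)\,d(v^p)\le0.$$

*Proof.* (a) We have $\omega_i\le\alpha_i/(1+\alpha_i)\le N/(1+N)$. Hence $\Psi_0\le1/(1+N)$ and $U\le1$.

Draw members $i,l,n$ independently from $x$. Then
$$U\le1-N^2+\sum_{i:\,d_i\le v}x_i(\alpha_i+\alpha_i\alpha_i'')\le\Pr[B_{il}>v]+\Pr[K_{in}\le v<B_{il}].$$
For $p=1$, the right side integrates to $3C$.

For $p=2$, let $\sigma^2$ be the variance of $d_i$. The first term integrates to $9C-4\sigma^2$. If $B_{il}>K_{in}$, then $\Delta=d_l-d_n>0$ and
$$B_{il}^2-K_{in}^2=(d_l^2-4d_n^2)+d_i(4d_l-10d_n)-\tfrac94d_i^2\le\tfrac43\Delta^2+4d_i\Delta-\tfrac94d_i^2\le\tfrac{28}9\Delta^2.$$
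Since $\mathbb E\,((d_l-d_n)^+)^2=\sigma^2$, the second term integrates to at most $4\sigma^2$.

(b) Put $n_0=x\{d_l<v_0\}$, $J=[v_0,v_0+2d_i)$ and $I_l=[\max(d_i,d_l),B_{il})$. Every member counted by $e$ is counted by $\alpha_i$. Thus $\alpha_i(1+e)/(1+\alpha_i)\ge e$, and
$$(1+N)\big(\omega_i(1+e)-e\big)\ge\alpha_i-e-e\alpha_i'.$$
The members counted by $e$ have $d_l\ge v_0$. When $e>0$, the members counted by $\alpha_i'$ have $d_l<v_0$. Therefore
$$\omega_i(1+e)-e\ge\sum_{l:\,d_l<v_0}x_l\,\chi_l,\qquad\text{where}\quad\chi_l=\frac{\mathbf 1_{I_l}-e\,\mathbf 1_{[B_{il},K_{il})}}{1+N}.$$
Each $\chi_l$ vanishes below $d_i$, is nonnegative before $B_{il}$, and is nonpositive afterwards. So it suffices to show that its full integral is nonnegative.

Let $\xi=(1-n_0)/2$. On $J$ we have $e=N-n_0$, so $e/(1+N)\le\xi\le1/(1+N)$. On $I_l\setminus J$ we have $v<v_0$, so $1/(1+N)\ge1/(1+n_0)\ge2\xi$. Hence
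$$\chi_l\ge\xi\big(2\cdot\mathbf 1_{I_l}-\mathbf 1_{J\cap[0,K_{il})}\big).$$
For $p=1$, the interval $I_l$ has length at least $d_i$, while $J$ has length $2d_i$. For $p=2$, the $d(v^2)$-measure of $I_l$ is at least $3d_i^2+4d_id_l$. That of $J\cap[0,K_{il})$ is at most $K_{il}^2-(K_{il}-2d_i)^2=6d_i^2+8d_id_l$. In both cases the integral is nonnegative. ∎

Let $H(m)=m/(1+m)$. The next lemma lets us calculate as if every set of mass $m$ contained an open location with probability $H(m)$, and a fallback were always available at distance $3C^{1/p}$ from $j$.

**Lemma 10.** *Let $T>0$ satisfy $T^p\ge3^pC$. Let $f:\mathcal F\to\mathbb R$ satisfy $f(l)\le d(j,l)^p$ for all $l$, and put $m(t)=\sum_{l:\,f(l)\le t}y_l$. Then*
$$\mathbb E\min_{s\in S}f(s)\le(1+O(\varepsilon))T^p-\frac1{1+\eta}\int_{-\infty}^{T^p}H(m(t))\,dt.$$

*Proof.* Let $X$ be the current minimum of $f$ on $S$, with $X=\infty$ if $S$ is empty. Fix a level $t$. If $t\ge0$, put $v=t^{1/p}$ and call a member *tracked* if it is undecided and $d_i\le v$. If $t<0$, no member is tracked, and we put $N=0$ and $\Psi_0=U=1$. Let $s$ be the tracked $x$-mass, and define
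$$\Psi=\mathbf 1[X>t]\Big(1-\sum_{i\text{ tracked}}x_i(1-\omega_i)\Big).$$
Suppose that $X>t$ initially. Then $\Psi$ starts at $\Psi_0$, is at least $\Psi_0$ while $X>t$, and ends at $\mathbf 1[X>t]$.

**The drift at one level.** Consider a state with $X>t$. Call an event *good* if its source has $f\le t$. A good event sets $\Psi$ to zero. Let $\gamma$ be the total rate of good events, and let $r_i$ be the rate at which other events remove a tracked member $i$.

For this $i$, let $v_0$ be the least $d_l$ over undecided members with $u_{li}<y_l$. Note that $v_0$ does not depend on $t$. Put
$$e_i(v)=x\{v_0\le d_l\le v\}\cdot\mathbf 1\big[v<(1+3\varepsilon)(v_0+2d_i)\big],$$
with $e_i=0$ if there is no such member. We claim that
$$r_i\le1-s+e_i+\eta r_i.$$
If $v\ge(1+3\varepsilon)(v_0+2d_i)$, then $r_i=0$ by Lemma 6(c). Otherwise the unit of $i$ takes all of the mass of each tracked member with $d_l<v_0$. It thus takes at least $s-e_i$ from sources of good events, and Lemma 6(b) proves the claim.

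The drift of $\Psi$ is $\sum_{i\text{ tracked}} x_i(1-\omega_i)r_i-\gamma\Psi$. Write $\gamma\Psi=s\Psi+(\gamma-s)\Psi$, where $\gamma\ge s$ by Lemma 6(a). The claim then bounds the drift by $\mathrm{err}(t)-(\gamma-s)\Psi_0$, where
$$\mathrm{err}(t)=\sum_{i\text{ tracked}}x_i\big(e_i(1-\omega_i)-\omega_i+\eta r_i\big).$$
Let $\mathcal E(t)$ and $\mathcal G(t)$ be the expected time integrals of $\mathrm{err}(t)$ and $\gamma-s$ over the period in which $X>t$. Then
$$\Pr[X_{\rm final}>t]\le\Psi_0(1-\mathcal G(t))+\mathcal E(t).$$

**The gain from surplus mass.** Let $\mu=y(\{l\in A:f(l)\le t\})-s$. This is a sum of fixed nonnegative amounts over undecided locations. It starts at $m-N$, ends at 0, and is at most $\gamma-s$ by Lemma 6(a). The quantity $\mu\mathbf 1[X>t]$ decreases at rate at most
$$\mu(1+\eta+\gamma)=\mu(1+\eta+s)+\mu(\gamma-s)\le(1+\eta+m)(\gamma-s).$$
Hence $\mathcal G(t)\ge(m-N)/(1+\eta+m)$. With $\bar H(t)=(1+\eta)/(1+\eta+m(t))$, we obtain
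$$\Pr[X_{\rm final}>t]\le U\bar H(t)+\mathcal E(t).\tag{1}$$
This also holds if $X\le t$ initially, because the left side and $\mathcal E(t)$ are then zero.

**Summing over levels.** For $t<0$ we have $\mathcal E(t)=0$. Now fix a state and an undecided member $i$, and integrate $e_i(1-\omega_i)-\omega_i$ over $d_i^p\le t<X$. By Lemma 9(b), the result is at most the contribution of $e_i$ beyond $v_0+2d_i$. That contribution is at most
$$O(\varepsilon)\,x\{d_l\ge v_0\}\,(v_0+2d_i)^p\le O(\varepsilon)\sum_lx_lB_{il}^p.$$
Each member stays undecided for expected time at most 1, so these terms total $O(\varepsilon)C$. The terms $\eta r_i$ total at most $\eta\sum_ix_i\mathbb E\,b_i^p$, because a removal counted by $r_i$ leaves $b_i^p\ge X>t$. By Lemma 8 this is also $O(\varepsilon)C$. Thus $\int\mathcal E(t)\,dt\le O(\varepsilon)C$.

Since $\bar H$ is nonincreasing, Lemma 9(a) gives $\int_0^\infty U\bar H\,dt\le\int_0^{T^p}\bar H\,dt$. Integrating (1) now yields
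$$\mathbb E X_{\rm final}\le T^p-\int_{-\infty}^{T^p}(1-\bar H)\,dt+O(\varepsilon)C.$$
Finally, $1-\bar H\ge H(m)/(1+\eta)$. ∎

Part 3 of Theorem 5 follows by taking $f=d(j,\cdot)^p$ and letting $T^p\downarrow3^pC$. Indeed, $H(m)\ge N/2$, and $\int_0^TN\,d(v^p)\ge T^p-C$.

### 2.3 Analysis of a Whole Cluster

Put $T_j=3C_j^{1/p}$. If $C_j=0$, let $T_j$ instead be a positive number that we later send to zero. For a point $j$, with $T=T_j$ and the notation of Section 2.2, define
$$\zeta(a,b)=\max_{0\le\theta\le1/2}\Big[(1-\theta-\theta^2)(2a+b)^p+\theta(2a+T)^p+\theta^2b^p\Big],$$
$$V_j(a)=\sum_lx_l\,\zeta\big(a,\min(d_l,T)\big)-\frac14\int_0^TN(1-N)\,d\big((2a+v)^p\big).$$
The term $\theta^2b^p$ records the saving. When a cluster moves to one of $j$'s own members, $j$ does not pay the detour $2a$.

**Lemma 11.** *For every location $h$, with $a_j=d(h,j)$,*
$$\mathbb E\min_{s\in S}\sum_jx_{hj}d(j,s)^p\le\sum_jx_{hj}\Big(V_j(a_j)+O(\varepsilon)(2a_j+T_j)^p\Big).$$

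*Proof.* Assume that the cluster is nonzero. Let $\operatorname{avg}_j$ be the average with weights proportional to $x_{hj}$, and put $c(l)=\operatorname{avg}_jd(j,l)^p$. Let $D$ be the minimum of $a_j+T_j$ over points with $x_{hj}>0$, attained at $j^*$. Put $\Gamma=\operatorname{avg}_j(a_j+D)^p$.

**A bound that is linear in the points.** By convexity, $(s+v)^p\le(s+T)^{p-1}(s+v^p/T^{p-1})$ for $s,v\ge0$. Use this with $s=a_j+a_{j^*}$, $v=d(j^*,l)$ and $T=T_{j^*}$, and average over $j$. We get constants $K_0\ge0$ and $K_1>0$ with
$$c(l)\le K_0+K_1d(j^*,l)^p\quad\text{for all }l,\qquad K_0+K_1T_{j^*}^p=\Gamma.$$
Lemma 10 for $j^*$ and $f=(c-K_0)/K_1$ gives
$$\mathbb E\min_Sc\le(1+O(\varepsilon))\Gamma-\int_0^\Gamma H\big(y(\{l:c(l)\le t\})\big)\,dt.$$

List the locations with $d(h,l)<D$ by increasing distance from $h$. Let $\pi_l$ be the increase in $H(y(\text{prefix}))$ when $l$ is added. Put $\pi_l=0$ for the other locations, and $\pi_\infty=1-\sum_l\pi_l$. Concavity of $H$ gives $\pi(Q)\le H(y(Q))$ for every set $Q$. So the integral is at least $\sum_l\pi_l(\Gamma-c(l))$, and
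$$\mathbb E\min_Sc\le\operatorname{avg}_j\Big[\sum_l\pi_ld(j,l)^p+\pi_\infty(a_j+D)^p\Big]+O(\varepsilon)\Gamma.\tag{2}$$
Since $\Gamma\le\operatorname{avg}_j(2a_j+T_j)^p$, it remains to bound the bracket by $V_j(a_j)$.

**The bracket of one point.** Fix $j$ in the cluster. Put $a=a_j$, $T=T_j$, $F(v)=(2a+v)^p$ and $v_l=d(h,l)-a$. Then $-a\le v_l\le d_l$, $d_l^p\le F(v_l)$ and $D-a\le T$. Define
$$G(v)=\frac1{1+y(\{l:v_l\le v\})}\quad\text{for }v<D-a,\qquad G(v)=0\quad\text{otherwise}.$$
This is the tail function of the distribution with mass $\pi_l$ at $v_l$ and mass $\pi_\infty$ at $D-a$. Concavity of $H$ also gives $\pi_l\ge x_lG(v_l)^2$. Hence the bracket is at most
$$F(-a)+\int_{-a}^TG\,dF-\sum_lx_lG(v_l)^2\big(F(v_l)-d_l^p\big).\tag{3}$$

Let $\theta(v)=\min(G(v),1/2)$ and $\nu(v)=x\{v_l\le v<d_l\}\le1-N(v)$. We claim that
$$G\le1-N+N\theta-\nu\theta^2-\tfrac14N(1-N).\tag{4}$$
If $G\le1/2$, this says that $\nu\theta^2+\frac14N(1-N)\le(1-N)(1-\theta)$. That holds because each term on the left is at most $(1-N)/4$. If $G>1/2$, then
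$$G\le\frac1{1+N+\nu}\le\frac1{1+N}-\frac\nu4\le1-\frac N2-\frac{N(1-N)}4-\frac\nu4.$$

Substitute (4) into (3), and expand $1-N+N\theta-\nu\theta^2$ as a sum over members. Consider a member with $d_l<T$, and let $\theta_l=\theta(d_l)$. Since $\theta(\cdot)$ is nonincreasing, the coefficient of $x_l$ is at most
$$F(d_l)+\theta_l\big(F(T)-F(d_l)\big)-\theta_l^2\big(F(d_l)-F(v_l)\big)-\theta_l^2\big(F(v_l)-d_l^p\big)\le\zeta(a,d_l).$$
For a member with $d_l\ge T$, the coefficient is at most $F(T)\le\zeta(a,T)$. The last term of (4) gives the integral in $V_j$. ∎

**Lemma 12.** *If $C_j>0$, then $\sum_hx_{hj}V_j(d(h,j))\le\Lambda_pC_j$.*

*Proof.* Let $a,b$ be independent copies of $d_l$, with $l$ drawn from $x$.

**Median ($p=1$).** Scale so that $T=1$ and $\mathbb Ea=1/3$. Put $\bar a=\min(a,1)$ and $\bar b=\min(b,1)$. For $s,t\in[0,1]$, define
$$z(s,t)=\max_{0\le\theta\le1/2}\big[t+\theta(1-t)-2\theta^2s\big],\qquad \Phi(s,t)=z(s,t)+z(t,s)-\tfrac14|s-t|-1.$$
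We have $\zeta(a,\bar b)\le2a+z(\bar a,\bar b)$ and $\int_0^1N(1-N)\,dv=\frac12\mathbb E|\bar a-\bar b|$. Hence
$$\mathbb EV_j(a)\le\tfrac23+\tfrac12\big(1+\mathbb E\Phi(\bar a,\bar b)\big).$$

Let $\varphi(t)=1.131t-0.12$. We claim that $\Phi(s,t)\le\varphi(s)\varphi(t)$. By symmetry assume $s\le t$. On this triangle $\Phi$ is convex, and the right side is affine in $s$. So it suffices to check $s=0$ and $s=t$.

- For $s=0$, convexity in $t$ leaves two cases: $\Phi(0,0)=0\le\varphi(0)^2$, and $\Phi(0,1)=-\frac18\le-0.12\cdot1.011$.
- For $s=t\le1/3$, we have $\Phi=0$.
- For $s=t\ge1/3$, we have $\Phi=(3t-1)^2/(4t)$. The function $(3t-1)/(2\sqrt t)$ is concave. Its tangent at $t=(12/13)^2$ is $\frac{7813}{6912}t-\frac{25}{208}$, which is at most $\varphi(t)$.

This proves the claim. Since $-0.12\le\mathbb E\varphi(\bar a)\le0.257$, independence gives $\mathbb E\Phi\le0.257^2<1/15$. Thus $\mathbb EV_j(a)\le6/5=3.6\,C_j$.

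**Means ($p=2$).** Scale so that $\mathbb Ea^2=1$ and $T=3$. Put $\mu=\mathbb Ea$ and $\sigma^2=1-\mu^2$. We drop the integral in $V_j$.

For $b\le3$, let $P=(2a+3)^2-(2a+b)^2$ and $Q=(2a+b)^2-b^2$. Since $(\frac12-\theta)P+\theta^2Q\ge\frac14\min(P,Q)$, we get
$$\zeta(a,b)\le3a^2+ab+\tfrac12b^2+6a+\tfrac92+\tfrac14\Delta(a,b)^+,$$
where $\Delta(a,b)=Q-P=4a^2+8ab+b^2-12a-9$. The right side increases with $b$, so it bounds $\zeta(a,\min(b,3))$ for every $b\ge0$. Its polynomial part has mean $8+\mu^2+6\mu\le11+4\mu^2=15-4\sigma^2$.

Put $s=(a-1)^+$ and $t=(b-1)^+$. The function $\Delta$ increases with $b$ and is convex in $a$, and $\Delta(0,b)\le\Delta(1,b)$ for $b\ge1$. Hence
$$\Delta(a,b)\le\Delta(1+s,1+t)=(4s+10t-8)+4s^2+8st+t^2\le\tfrac92s^2+\tfrac{21}2st+\tfrac{33}8t^2,$$
where we used $z-8\le z^2/32$. Since $s\le(a-\mu)^+$, we have $\mathbb Es^2\le\sigma^2$ and $\mathbb Es\le\sigma/2$. The same holds for $t$. Therefore $\mathbb E\Delta^+\le11.25\,\sigma^2$, and $\mathbb EV_j(a)\le15$. ∎

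Sum Lemma 11 over $h$ and apply Lemma 12. A point with $C_j=0$ contributes $O(T_j^p)$, which tends to zero. This proves part 2 of Theorem 5.

## 3 Addressing the Budget Constraint

Theorem 5 can overspend by $c_0\bar w$. We find a threshold $g$ for which a near-optimal solution leaves a large multiple of $g$ unspent. We then show that locations heavier than $2g$ can be rounded separately.

Let $\mathrm{OPT}\le(\tau^*)^p$ be the least cost of an $x\in\mathcal X$ whose support has weight at most $W$. If $\mathrm{OPT}=0$, assign each class of coincident points to a lightest location at distance zero. This assignment arises from an optimal one by moving clusters, and it uses no more weight.

So assume $\mathrm{OPT}>0$. As $\mathrm{OPT}$ is the value of a polynomial-size LP, we can guess $\Theta\in[\mathrm{OPT},2\,\mathrm{OPT}]$ among polynomially many powers of two. Set
$$c=\lceil2c_0\rceil+1,\qquad M'=24/\varepsilon^2,\qquad M=4(M'+3),\qquad\delta=\frac{\varepsilon}{8c(M+1)^2}.$$
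For a location $i$, let $r_i>0$ be the least $r$ with $r^p\,|\mathcal C\cap B(i,r)|\ge\delta\Theta$. Then $r_{i'}\le r_i+d(i,i')$ for all $i,i'$.

### 3.1 A Structured Near-Optimal Solution

**Lemma 13.** *There are sets $Z\subseteq S^\circ\subseteq\mathcal F'\subseteq\mathcal F$, a number $g\ge0$, and an $x^\circ\in\mathcal X$ supported on $S^\circ$, such that:*

- **(a)** *$\mathrm{cost}(x^\circ)\le(1+\varepsilon)\mathrm{OPT}$ and $w(S^\circ)\le W-cg$.*
- **(b)** *If $o\in S^\circ\setminus Z$, every location in $B(o,Mr_o)$ has weight at least $w_o-g$.*
- **(c)** *If $o\in S^\circ\setminus Z$ and $w_o>g$, then $S^\circ\cap B(o,Mr_o)=\{o\}$.*
- **(d)** *Every $i\in\mathcal F'$ has $d(i,S^\circ)\le3r_i$.*

*Moreover, $(g,Z,\mathcal F')$ belongs to a list that can be computed in polynomial time.*

*Proof.* Start with an optimal $x^\circ$ and its support $S^\circ$. Let $Z$ contain the at most $1/\delta$ locations whose clusters cost more than $\delta\Theta$.

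A *step* takes some $o\in S^\circ\setminus Z$ and another location $i\in B(o,Mr_o)$. It moves the cluster of $o$ to $i$, removes $o$ from $S^\circ$, and puts $i$ in both $S^\circ$ and $Z$. Locations outside $Z$ have never received a cluster. Also, at most $\delta\Theta/r_o^p$ points are at distance less than $r_o$ from $o$. So a step raises the cost by at most
$$(M+1)^p\sum_jx^\circ_{oj}\max(d(o,j),r_o)^p\le2(M+1)^p\delta\Theta.$$

We run two phases, each of $c$ steps or until no step is available.

1. Take a step that maximizes $w_o-w_i$, subject to this saving being positive.
2. Take a step with $i\in S^\circ$ that maximizes the saving $w_o$.

Within each phase the set of available steps only shrinks, so the savings are nonincreasing. Let $g_t$ be the last saving of phase $t$ if that phase makes $c$ steps, and 0 otherwise. With $g=\max(g_1,g_2)$, properties (a)–(c) follow. Also $|Z|\le1/\delta+2c$, and $g$ is zero, a weight, or a difference of two weights.

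For (d), start from $\mathcal F'=\mathcal F$. While some $i\in\mathcal F'$ has $D_i:=d(i,S^\circ)>3r_i$, select $i$ and delete all locations at distance less than $D_i$ from it. No location of $S^\circ$ is deleted.

If $i$ is selected before $i'$, then $D_i\le d(i,i')$ and $D_{i'}\le2d(i,i')$. So $B(i,r_i)$ and $B(i',r_{i'})$ are disjoint. The points in each such ball pay at least $\delta\Theta$ in $x^\circ$. There are therefore at most $2/\delta$ selections, and each is described by a pair of locations. ∎

Given $(g,Z,\mathcal F')$, call a location *heavy* if its weight exceeds $2g$. A heavy $i\in\mathcal F'$ is a *seed* if:

1. every location in $B(i,Mr_i)$ has weight at least $w_i-g$ and lies outside $Z$; and
2. every $i'\in\mathcal F'\cap B(i,3r_i)$ has $r_{i'}\ge r_i/4$.

We minimize $\mathrm{cost}(x)$ subject to
$$
\begin{aligned}
&x\in\mathcal X,\qquad x_{ij}\le y_i\le1,\qquad\textstyle\sum_iw_iy_i\le W-cg,\\
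&y_i=1\quad\text{for }i\in Z,\\
&y_i=0\quad\text{for heavy }i\notin Z\text{ that are not seeds},\\
&y(B(i,3r_i))=y(B(i,M'r_i))=1\quad\text{for every seed }i.
\end{aligned}\tag{5}
$$

**Lemma 14.** *For the objects of Lemma 13, the pair $(x^\circ,\mathbf 1_{S^\circ})$ satisfies (5).*

*Proof.* We first show that every heavy $o\in S^\circ\setminus Z$ is a seed. Condition 1 follows from (b) and (c). Let $i'\in\mathcal F'\cap B(o,3r_o)$. By (c), its nearest location in $S^\circ$ is $o$. Then (d) gives $r_o\le r_{i'}+d(i',o)\le4r_{i'}$, which is condition 2.

Now let $i$ be any seed. By (d), there is an $o\in S^\circ\cap B(i,3r_i)$. The seed conditions give $o\notin Z$, $w_o>g$ and $r_o\ge r_i/4$. By (c), every other location of $S^\circ$ is at distance greater than $(M/4-3)r_i=M'r_i$ from $i$. The remaining constraints are immediate. ∎

### 3.2 A Rounding Step for the Heavy Locations

**Lemma 15.** *From a solution $(x,y)$ of (5), one can compute in polynomial time $x'\in\mathcal X$ and $y'$ with $x'_{ij}\le y'_i\le1$, such that $y'$ is integral on heavy locations and*
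$$\sum_iw_iy_i'\le W-(c-1)g,\qquad\mathrm{cost}(x')\le(1+O(\varepsilon))\,\mathrm{cost}(x).$$

*Proof.* For a seed $i$ with $y_i>0$, its *cloud* is $Q_i=\operatorname{supp}(y)\cap B(i,3r_i)$. A cloud has $y$-mass 1 and avoids $Z$. Every heavy location with fractional $y$ lies in a cloud.

Suppose that $Q_i$ meets $Q_{i'}$, with $r_{i'}\le r_i$. Then $Q_{i'}\subseteq B(i,9r_i)$, so $Q_{i'}\subseteq Q_i$ by (5). Both have mass 1, so they are equal. Thus distinct clouds are disjoint. The heaviest location of a cloud is a seed with that same cloud, so the weights within a cloud differ by at most $g$.

Suppose we draw one representative from each cloud according to $y$, and move all clusters of the cloud to it. Fix a point $j$ and a cloud $Q=Q_i$. If $d(j,Q)\ge6r_i/\varepsilon$, the cost that $j$ pays in $Q$ grows by a factor of at most $(1+\varepsilon)^p$.

Otherwise all of $Q$ is within $12r_i/\varepsilon$ of $j$, and the rest of $\operatorname{supp}(y)$ is farther than $12r_i/\varepsilon^2$. This case occurs for at most one cloud. The expected new cost of $j$ in $Q$ is then at most
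$$\sum_{l\in Q}y_ld(j,l)^p\le\sum_{l\in Q}x_{lj}d(j,l)^p+\Big(1-\sum_{l\in Q}x_{lj}\Big)\Big(\frac{12r_i}\varepsilon\Big)^p\le\sum_{l\in Q}x_{lj}d(j,l)^p+\varepsilon C_j.$$
So the expected total cost is at most $(1+O(\varepsilon))\,\mathrm{cost}(x)$.

Expected cost and expected weight are both linear in the distributions of the representatives. Minimize the former, subject to not increasing the latter. This LP has one equation per cloud and one further constraint, so a basic optimum leaves at most one cloud fractional. In that cloud choose the representative of least cost, which adds at most $g$ to the weight. Set $y'=1$ on the representatives, $y'=0$ on the rest of the clouds, and $y'=y$ elsewhere. ∎

> **Algorithm 2: Approximating knapsack-median-SPC and knapsack-means-SPC**
>
> 1. For each guess of $(\Theta,g,Z,\mathcal F')$ for which (5) is feasible:
>    - solve (5), and apply Lemma 15 to get $(x',y')$;
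>    - apply Theorem 5 repeatedly to $(x',y')$ with $\bar w=2g$;
>    - whenever $w(S)\le W$, move each cluster of $x'$ to its cheapest location in $S$, and record the result.
> 2. Also record the assignment of all points to one lightest location.
> 3. Apply Theorem 4 to the cheapest recorded assignment.

*Proof of Theorem 1.* Every recorded assignment lies in $\mathcal X$ and respects the budget. By Theorem 4, the output is 2-feasible, and its value is the $p$-th root of the recorded cost.

Consider the correct guess. Lemmas 13–15 give $\mathrm{cost}(x')\le(1+O(\varepsilon))\mathrm{OPT}$. With probability at least $1-\varepsilon/4$, a trial has
$$w(S)\le W-(c-1)g+2c_0g\le W.$$
By Markov's inequality, with probability at least $\varepsilon/2$ its cost is at most $1+\varepsilon$ times the bound in part 2 of Theorem 5. So each trial records an assignment of cost at most $(\Lambda_p+O(\varepsilon))(\tau^*)^p$ with probability at least $\varepsilon/4$. Polynomially many trials make the failure probability exponentially small. Rescaling $\varepsilon$ completes the proof. ∎

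*Proof of Corollary 2.* Run Algorithm 2 without SPCs, but assign each point to its nearest location in $S$. Use part 3 of Theorem 5 in place of part 2. ∎

## A Omitted Details

**Proof of Theorem 3.** We use the following case of Theorem 1.1 of Guruswami and Lee (2018). Fix an integer $r\ge2$ and $\delta>0$. Given an $r^2$-uniform hypergraph on $n$ vertices $V$, whose edges may repeat vertices, it is NP-hard to distinguish two cases:

- **Yes:** some $r$-coloring uses every color at least $r-1$ times in every edge.
- **No:** every set of at least $\delta n$ vertices contains an edge.

Fix a small $\gamma>0$. Choose integers $L\ge\ln(1/\gamma)$ and $r\ge6\beta/\gamma$. Put $t=Lr$ and $\delta=\gamma/t$. We may assume $n\ge t/\gamma$, since smaller instances can be solved by brute force.

**Construction.** Let $\mathcal F=V$ and $k=\lceil n/r\rceil\le2n/r$. For every tuple $j\in V^t$, create one point for each label in $[r^2]\times[t]\times\{0,1\}$. These copies of $j$ are at distance 1 from the vertices that occur in $j$, and at distance 3 from the other vertices. Distinct points are at distance 2, as are distinct locations. This is a metric.

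One constraint, with $\psi=0$, contains all pairs of copies of the same tuple. Every $\beta$-feasible solution keeps these copies together, so we may write $\phi(j)$ for a tuple $j$.

Let $j^{s\to v}$ be $j$ with coordinate $s$ replaced by $v$. For each edge $(v_1,\dots,v_{r^2})$, add a constraint with $\psi=3/t$. For all $a\in[r^2]$, $s\in[t]$ and $j\in V^t$, it pairs copy $(a,s,0)$ of $j$ with copy $(a,s,1)$ of $j^{s\to v_a}$. These pairs are distinct. For uniform $s$ and $j$, put
$$\mathrm{sep}(v)=\Pr_{s,j,\phi}\big[\phi(j)\ne\phi(j^{s\to v})\big].$$
The constraint says that the average of $\mathrm{sep}$ over the edge is at most $3/t$.

**Yes case.** Let $S$ consist of $k$ vertices from a largest color class. Each edge has at most $r^2-(r-1)^2<2r$ entries in $S$. Order $S$ uniformly at random, as in min-wise hashing. Assign each tuple to its *winner*, the earliest vertex of $S$ that it contains. Assign tuples without a winner to one fixed vertex of $S$. At most a fraction $(1-1/r)^t\le\gamma$ of the tuples have no winner, so the average cost per point is at most $1+8\gamma$.

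If $j$ and $j^{s\to v}$ are separated, then one of them has a winner that occurs only in coordinate $s$. For $j$, this has probability at most $1/t$, by symmetry among the coordinates. For $j^{s\to v}$, it has probability zero if $v\notin S$. If $v\in S$, it has probability at most $(n/k)/t\le r/t$, by symmetry among the vertices of $S$. The average of $\mathrm{sep}$ over an edge is therefore at most $\frac1t+\frac2r\cdot\frac rt=\frac3t$. So the solution is 1-feasible.

**No case.** Consider a $\beta$-feasible solution $(S,\mathcal D)$. The vertices with $\mathrm{sep}(v)>3\beta/t$ contain no edge, so there are fewer than $\delta n$ of them. The probability that a random point is served at distance 1 is at most
$$\sum_{s=1}^t\Pr[\phi(j)=j_s]=\frac tn\sum_{v\in S}\Pr[\phi(j^{s\to v})=v]\le\frac tn\sum_{v\in S}\big(\mathrm{sep}(v)+\Pr[\phi(j)=v]\big)\le\frac tn\Big(\delta n+\frac{3\beta k}t+1\Big)\le3\gamma.$$
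So the average cost per point is at least $3^p(1-3\gamma)$.

The values in the two cases differ by a factor of at least $3\big(\frac{1-3\gamma}{1+8\gamma}\big)^{1/p}$, which exceeds $3-\varepsilon$ for small $\gamma$. ∎
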